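\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vpi}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}

\begin{document}

\title[Exact rational bounds on the inverse Mills ratio]{Exact rational bounds of every degree on the inverse Mills ratio in the right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Inverse Mills ratio, complementary error function, best constants, rational approximation, Chebyshev systems, Hankel operators, Halphen's constant}
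\subjclass[2020]{Primary 30A10, 33B20, 41A20; secondary 41A44, 41A50, 47B35, 60E15}

\begin{abstract}
Let $R$ be the inverse Mills ratio of the standard normal distribution. Pinelis showed that $|R(z)/(z+\sqrt{2/\pi})|$ lies between $0.686\ldots$ and $1$ when $\Re z\ge0$. We prove that this is the case $n=1$ of a sequence of exact two-sided bounds on $|R|$ in that half-plane by moduli of rational functions of degree $n$. Each bound is the unique best one of its degree and is strictly tighter than the preceding one. The relative gap between the two sides has the exact order $\sqrt n\,\eta^n$, where $\eta=1/9.289\ldots$ is Halphen's constant. Estimates for all derivatives of $R$ in the open half-plane follow.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction, summary, and discussion}\label{intro}

Write $\vpi(z):=e^{-z^2/2}/\sqrt{2\pi}$ and $\Psi(z):=\frac12-\int_0^z\vpi(u)\dd u$ for the standard normal density and tail function, continued to $z\in\C$. The Mills ratio and the inverse Mills ratio are
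\[
r:=\Psi/\vpi\quad\text{and}\quad R:=\vpi/\Psi.
\]
Let $H_+:=\{z\in\C\colon\Re z\ge0\}$. By Theorem~1.1 of Pinelis \cite{pinelis},
\begin{equation}\label{eq:pin}
0.686\ldots\le\Big|\frac{R(z)}{z+\sqrt{2/\pi}}\Big|\le1\quad\text{for }z\in H_+.
\end{equation}
The upper bound is reached only at $0$ and in the limit at $\infty$, and the lower one only at $\pm iy_*$, where $y_*=1.6267\ldots$.

We replace $z+\sqrt{2/\pi}$ by the best rational function of any prescribed degree. Here the degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

\begin{theorem}\label{th:exact}
For each natural $n$ there exist real monic polynomials $q_n$ and $p_n$, of degrees $n$ and $n-1$ and without zeros in $H_+$, a number $\ka_n\in(0,1)$, and points $0=y_0<y_1<\dots<y_{2n}=\infty$ (depending on $n$) such that the functions
\[
R_n:=\frac{q_n}{p_n}\quad\text{and}\quad
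S_n:=\begin{cases}R/R_n&\text{if $n$ is odd,}\\ R_n/R&\text{if $n$ is even}\end{cases}
\]
have the following properties.
\begin{enumerate}[(I)]
\item $S_n(0)=1=\lim_{H_+\ni z\to\infty}S_n(z)$. As $y$ goes from $y_j$ to $y_{j+1}$, the modulus $|S_n(iy)|$ strictly decreases from $1$ to $\ka_n$ if $j$ is even, and strictly increases from $\ka_n$ to $1$ if $j$ is odd.
\item For all $z\in H_+\setminus\{0,\pm iy_1,\dots,\pm iy_{2n-1}\}$,
\begin{equation}\label{eq:main}
\ka_n<|S_n(z)|<1.
\end{equation}
\item Let $\rho$ be a rational function of degree at most $n$, with complex coefficients, such that $0<a\le|R/\rho|\le b<\infty$ on $H_+$. Then $a/b\le\ka_n$, and equality is possible only if $\rho$ is a constant multiple of $R_n$. Also, $\ka_n<\ka_{n+1}$.
\end{enumerate}
\end{theorem}

For $n=1$, the condition $S_1(0)=1$ forces $R_1(z)=z+\sqrt{2/\pi}$. So \eqref{eq:main} becomes \eqref{eq:pin}, with $\ka_1=0.686\ldots$, and part~(III) adds that no other function of degree one does as well. Every $n\ge2$ gives a strictly tighter bound.

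To say how much tighter, let $E_n$ be the error of best uniform approximation of $e^{-s}$ on $[0,\infty)$ by real rational functions of degree at most $n$. Gonchar and Rakhmanov \cite{GR} proved that $E_n^{1/n}$ tends to Halphen's constant $\eta=1/9.28902\ldots$. Aptekarev \cite{apt}, confirming a conjecture of Magnus, proved that
\begin{equation}\label{eq:apt}
E_n/\eta^{n}\to2\sqrt\eta\quad\text{as }n\to\infty.
\end{equation}

\begin{theorem}\label{th:rate}
There are absolute constants $c,C>0$ such that, for all natural $n$,
\[
c\sqrt n\,\eta^n\le1-\ka_n\le C\sqrt n\,\eta^n.
\]
\end{theorem}

Theorem~\ref{th:exact} rests on the following lemma, in which
\[
m(s):=\int_0^1e^{-su}w(u)\dd u,\qquad w(u):=\frac1{(2-u)\sqrt{1-u}},
\]
and $\partial$ denotes differentiation.

\begin{lemma}\label{lem:zeros}\
\begin{enumerate}[(i)]
\item $\Re r>0$ on $H_+$, and $zr(z)=1+O(1/|z|)$ as $H_+\ni z\to\infty$.
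\item $|r(iy)|^2=m(y^2/2)$ for all real $y$.
\item Let $n\ge1$. Let $P$ and $Q$ be real polynomials with $\deg P\le n-1$, $\deg Q\le n$, and $Q>0$ on $[0,\infty)$. Then $F:=Qm-P$ satisfies
\begin{equation}\label{eq:key}
(-1)^n\,\partial^n(\partial+1)^nF>0\quad\text{on }\R.
\end{equation}
Hence $F$ has at most $2n$ real zeros. If $F$ takes nonzero values of alternating signs at points $t_0<\dots<t_{2n}$, then $(-1)^nF(t_0)>0$.
\end{enumerate}
\end{lemma}

Section~\ref{proofs} contains the proofs of all our statements.

Parts (i) and (ii) of the lemma are known, and short proofs are included for completeness; (ii) is a form of an identity for Owen's $T$-function \cite{owen}. The reduction to the imaginary axis by the maximum modulus principle follows \cite{pinelis}, and approximating a squared modulus and then factoring it is a classical device of filter design. The new step is \eqref{eq:key}. It takes the place of the l'Hospital-type rules and numerical evaluations used in \cite{pinelis} to find the monotonicity pattern for $n=1$, and it works for all $n$ at once.

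For Theorem~\ref{th:rate} we pass from \eqref{eq:apt} to $\ka_n$ through singular values of Hankel operators. These have been used in the study of $E_n$ since the work of Trefethen and Gutknecht \cite{TG}. The Cauchy-type matrix in \eqref{eq:KX} below is familiar from balanced realizations and the spectral theory of Hankel operators \cite{GCP,MPT}. The factor $\sqrt n$ comes from two further identities, \eqref{eq:I1} and \eqref{eq:I2}, which use the Gaussian form of the kernel.

\begin{remark}
For $n\ge2$, the function $R_n$ is obtained from a real Chebyshev approximation problem on $[0,1]$, and we do not have a closed form for it. A rough numerical fit, which is not part of what is proved here, suggests $R_2(z)\approx(z^2+2.24z+2.04)/(z+2.55)$ and $\ka_2\approx0.95$. We do not evaluate the constants in Theorem~\ref{th:rate}.
\end{remark}

Many sequences of bounds on the Mills ratio are known for real arguments; see \cite{shenton,duembgen,GU}. For complex arguments there are accurate numerical schemes. In particular, uniform and exponentially small relative error bounds are proved in \cite{AC} for modified trapezoidal rules, which contain non-rational correction terms. Best rational approximations of the exponential are used in \cite{jiang} to approximate the Gaussian, whose Laplace transform is $r$, by exponential sums. We know of no earlier solution of the extremal problem in Theorem~\ref{th:exact}.

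Since $R'/R=R-z$, bounds on $|R|$ also control $R$ itself and its derivatives.

\begin{corollary}\label{cor:ders}
Let $T_n(z):=z+q_n'(z)/q_n(z)-p_n'(z)/p_n(z)$. For all integers $n\ge1$ and $k\ge0$ and all $z$ with $x:=\Re z>0$,
\[
\big|R^{(k)}(z)-T_n^{(k)}(z)\big|\le\frac{(k+1)!}{2x^{k+1}}\,\ln\frac1{\ka_n}.
\]
\end{corollary}

For comparison, Corollary~1.6 of \cite{pinelis} gives $|R^{(k)}(z)|\le k!\,x^{-k}\big(|z+\sqrt{2/\pi}|^2+x^2\big)^{1/2}$ for $k\ge1$. Corollary~\ref{cor:ders} instead places $R^{(k)}(z)$ in a disc whose radius does not depend on $\Im z$ and is of order $\sqrt n\,\eta^n$ for fixed $k$ and $x$.

\section{Proofs}\label{proofs}

We write $\gamma(t):=e^{-t^2/2}$, and $\hat k(z):=\int_0^\infty e^{-zt}k(t)\dd t$ for the Laplace transform of a function $k$. Thus $r=\hat\gamma$, and
\begin{equation}\label{eq:basic}
r(z)+r(-z)=\sqrt{2\pi}\,e^{z^2/2},\qquad 1-zr(z)=\int_0^\infty e^{-zt}\,t\gamma(t)\dd t.
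\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]\

\textbf{(i)} Integration by parts shows that the integral in \eqref{eq:basic} is $O(1/|z|)$ on $H_+$. In particular, $r$ tends to $0$ at infinity in $H_+$. Since $\Re r(iy)=\sqrt{\pi/2}\,e^{-y^2/2}>0$, the minimum principle gives $\Re r>0$ on $H_+$.

\textbf{(ii)} The two sides of
\[
\Psi(z)\Psi(-z)=\frac1\pi\int_0^1\frac{e^{-z^2(1+t^2)/2}}{1+t^2}\dd t
\]
equal $1/4$ at $z=0$ and have the same derivative, $-2\vpi(z)\int_0^z\vpi(u)\dd u$. So they coincide. Divide by $\vpi(z)^2$, put $z=iy$, and substitute $u=1-t^2$.

\textbf{(iii)} As a function of $v=1-u>0$, the weight $w$ is the product of $1/(1+v)$ and $v^{-1/2}$. These are the Laplace transforms of $e^{-t}$ and $(\pi t)^{-1/2}$. Let $\omega>0$ be the convolution of the latter two functions. Then $w(u)=\int_0^\infty e^{-t(1-u)}\omega(t)\dd t$, and so
\[
W(u):=\big(Q(\partial)w\big)(u)=\int_0^\infty Q(t)e^{-t(1-u)}\omega(t)\dd t>0\quad\text{for }u<1.
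\]
For $b\in(0,1)$, let $m_b(s):=\int_0^be^{-su}w(u)\dd u$. Repeated integration by parts gives
\[
Q(s)m_b(s)=\int_0^be^{-su}W(u)\dd u+P_1(s)+e^{-bs}P_2(s),
\]
where $P_1$ and $P_2$ are polynomials of degree at most $n-1$. The operator $\partial^n(\partial+b)^n$ annihilates $P$, $P_1$, and $e^{-bs}P_2$. Therefore
\[
(-1)^n\partial^n(\partial+b)^n(Qm_b-P)(s)=\int_0^bu^n(b-u)^ne^{-su}W(u)\dd u.
\]
The right-hand side is positive and increases with $b$. As $b\uparrow1$, each derivative of $m_b$ tends to the corresponding derivative of $m$. This proves \eqref{eq:key}.

For real $a$ one has $(\partial+a)F=e^{-as}\partial(e^{as}F)$. By Rolle's theorem, $2n+1$ real zeros of $F$ would thus produce a zero of $\partial^n(\partial+1)^nF$, contrary to \eqref{eq:key}. Likewise, by the mean value theorem, if a smooth function strictly alternates in sign at $N+1$ increasing points, then its image under $\partial+a$ does so at $N$ increasing points, with the same last sign. Using this $2n$ times, we see that $F(t_{2n})$, and hence $F(t_0)$, has the sign $(-1)^n$.
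\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]\

\textbf{(I)} We use Chebyshev's theorem in the following form \cite[Chapter~II]{achieser}. Let $g$ be positive and continuous on $[0,1]$. Among real fractions $A/B$ with $\deg A\le n-1$ and $\deg B\le n$, there is one that minimizes $\sup_{[0,1]}|1-gA/B|$. If it is nonzero and in lowest terms, and $d:=\min(n-1-\deg A,\,n-\deg B)$, then $1-gA/B$ attains its maximal modulus with alternating signs at $2n+1-d$ or more points.

Take
\[
g(x):=\frac1{(1+s)m(s)},\quad\text{where } x=\frac s{1+s},\ s\in[0,\infty].
\]
By parts (i) and (ii) of Lemma~\ref{lem:zeros}, $g$ is positive and continuous on $[0,1]$, with $g(1)=2$. The minimal deviation is less than $1$, as a small positive constant in place of $A/B$ shows. So we may assume that $A>0$ and $B>0$ on $[0,1]$. With $k:=n-d\ge1$, put
\[
P(s):=(1+s)^{k-1}A(x),\qquad Q(s):=(1+s)^kB(x),\qquad h:=Qm/P.
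\]
Then $P$ and $Q$ are polynomials of degrees exactly $k-1$ and $k$, positive on $[0,\infty)$. Also, $h(s)=B(x)/(g(x)A(x))$. So $h$ is positive and continuous on $[0,\infty]$, and it attains its maximum and minimum alternately at some points $s_0<\dots<s_{2k+d}$ of $[0,\infty]$.

By Lemma~\ref{lem:zeros}(iii), applied with $k$ in place of $n$ to the constant multiples of $P$, the function $h$ takes each value at most $2k$ times on $[0,\infty)$. In particular, $h$ is not constant on any interval. Call a value intermediate if it lies strictly between $\min h$ and $\max h$. Each intermediate value is taken in each of the $2k+d$ intervals $(s_j,s_{j+1})$. Hence $d=0$ and $k=n$, and each intermediate value is taken exactly once in each of these intervals and nowhere else on $[0,\infty)$.

It follows that $h$ is strictly monotone on each $[s_j,s_{j+1}]$. It also follows that $s_0=0$ and $s_{2n}=\infty$, since otherwise $h$ would take an intermediate value on $(0,s_0)$ or on $(s_{2n},\infty)$.

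Now apply the last assertion of Lemma~\ref{lem:zeros}(iii) to $Qm-cP$, where $c$ is an intermediate value, using the points $s_0,\dots,s_{2n-1}$ and one sufficiently large point. We find that $h(0)=h(\infty)$ is the minimum of $h$ if $n$ is odd, and the maximum if $n$ is even.

The even real polynomials $Q(-z^2/2)$ and $P(-z^2/2)$ have no zeros on the imaginary axis. So they are constant multiples of $q_n(z)q_n(-z)$ and $p_n(z)p_n(-z)$, where $q_n$ and $p_n$ are real monic polynomials of degrees $n$ and $n-1$ without zeros in $H_+$. For $R_n=q_n/p_n$ we have $R_n(0)>0$, and $R_n/R\to1$ at infinity in $H_+$ by Lemma~\ref{lem:zeros}(i). So Lemma~\ref{lem:zeros}(ii) gives
\[
|R_n(iy)/R(iy)|^2=h(y^2/2)/h(\infty).
\]
Part (I) follows, with $y_j:=\sqrt{2s_j}$ and $\ka_n:=\sqrt{\min h/\max h}$.

\textbf{(II)} Both $S_n$ and $1/S_n$ are nonconstant, holomorphic on $H_+$, and continuous on $H_+\cup\{\infty\}$. Also, $|S_n(-iy)|=|S_n(iy)|$. So (II) follows from (I) and the maximum modulus principle.

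\textbf{(III)} Suppose that $a/b\ge\ka_n$. It suffices to show that $\rho/R_n$ is constant, for then $a/b\le\ka_n$ by (I). After multiplying $\rho$ by a constant, we may assume that all values of $|R/\rho|$ on $H_+$ lie between the minimum and the maximum of $|R/R_n|$. Write $\rho=q/p$ in lowest terms. Then $p$ and $q$ have no zeros in $H_+$, and $\deg p+1=\deg q\le n$. For real $y$, let
\begin{align*}
N(y)&:=(-1)^{n-1}\big(|q(iy)p_n(iy)|^2-|p(iy)q_n(iy)|^2\big)\\
&\phantom{:}=(-1)^{n-1}|p(iy)q_n(iy)|^2\big(|\rho(iy)/R_n(iy)|^2-1\big).
\end{align*}
This is a real polynomial of degree at most $4n-2$. Put $y_{-j}:=-y_j$. By (I), $(-1)^jN(y_j)\ge0$ for $|j|\le2n-1$. The same comparison as $y\to\infty$ shows that the coefficient of $y^{4n-2}$ in $N$ is nonnegative. By Lagrange's interpolation formula, this coefficient equals
\[
\sum_{|j|\le2n-1}\frac{N(y_j)}{\prod_{|l|\le2n-1,\ l\ne j}(y_j-y_l)}.
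\]
The $j$th denominator has the sign $(-1)^{j+1}$, so every term is nonpositive. Hence all $4n-1$ terms vanish, and $N=0$. Thus $|\rho/R_n|=1$ on the imaginary axis. Since $\rho/R_n$ has no zeros or poles in $H_+\cup\{\infty\}$, it is constant.

Finally, the monotonicity patterns in (I) show that $R_n$ is not a constant multiple of $R_{n+1}$. So what has just been proved gives $\ka_n<\ka_{n+1}$.
\end{proof}

We turn to Theorem~\ref{th:rate}. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants implied by $O$ and by the two-sided relation $\asymp$ are absolute as well.

For a real function $k\in L^1(0,\infty)$, the Hankel operator
\[
(\Gamma_kf)(t):=\int_0^\infty k(t+u)f(u)\dd u
\]
is compact and self-adjoint on $L^2(0,\infty)$. Let $\si_1(\Gamma_k)\ge\si_2(\Gamma_k)\ge\cdots$ be its singular values. Besides \eqref{eq:apt}, we need two published results.
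\begin{enumerate}[(A)]
\item Let $\psi$ be meromorphic on the closed left half-plane and bounded there near $\infty$. Suppose that it has at most $n$ poles there, counted with multiplicity, none of them on the imaginary axis. Then
\[
\si_{n+1}(\Gamma_k)\le\sup_{y\in\R}|\hat k(iy)-\psi(iy)|.
\]
This is the easy half of the Adamyan--Arov--Krein theorem; see \cite[Chapter~4]{peller}.
\item If $\sum_j\si_j(\Gamma_k)<\infty$, then for each $n$ there is a real rational function $\rho$ of degree at most $n$ such that
\[
\sup_{H_+}|\hat k-\rho|\le2\sum_{j>n}\si_j(\Gamma_k).
\]
This is the error bound for balanced truncation \cite{GCP,GO}. The truncation is real because it is built from the eigenfunctions of $\Gamma_k$, which can be taken real.
\end{enumerate}
Let $G$ and $K$ be the operators $\Gamma_k$ with $k(t)=\gamma(t)$ and $k(t)=t\gamma(t)$, respectively.

\begin{lemma}\label{lem:hankel}
For all natural $n$,
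\[
\si_n(K)\ge c\sqrt n\,\eta^n\quad\text{and}\quad\si_n(G-K)\le C\sqrt n\,\eta^n.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the eigenvalues of $G$.} Write $\si_n:=\si_n(G)$. The Hilbert--Schmidt norm of $G$ is $2^{-1/2}$, so $\si_1<1$. Let $\rho$ attain $E_n$. Each pole of $\rho$ gives one pole, of the same order, of
\[
\psi(z):=\sqrt{2\pi}\,\rho(-z^2/2)-r(-z)
\]
in the left half-plane. So (A), \eqref{eq:basic}, and \eqref{eq:apt} give $\si_{n+1}\le\sqrt{2\pi}\,E_n\le C\eta^n$.

Next, let $\rho$ be given by (B) for $k=\gamma$. Then $\Re\rho(iy)=\frac12(\rho(iy)+\rho(-iy))$ is a real rational function of $y^2/2$ of degree at most $n$. Hence $\sqrt{\pi/2}\,E_n\le2\sum_{j>n}\si_j$. It follows that $c\eta^n\le L\si_n+C\eta^{n+L}$ for every natural $L$. Fixing $L$ large enough, we obtain
\begin{equation}\label{eq:sigma}
\si_n\asymp\eta^n.
\end{equation}

Since $Gf=\gamma\cdot\widehat{\gamma f}$, the operator $G$ is injective. So it has an orthonormal basis of real eigenfunctions $f_j$, with eigenvalues $\la_j$ such that $|\la_j|=\si_j$.

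The signs are found by the classical Gantmacher--Krein argument. The $n$th exterior power of $G$ is the integral operator on the set $\{0<t_1<\dots<t_n\}$ with kernel
\[
\det\big(\gamma(t_j+u_l)\big)_{j,l\le n}=\det\big(e^{-t_ju_l}\big)_{j,l\le n}\prod_{j\le n}\gamma(t_j)\gamma(u_j).
\]
The generalized Vandermonde determinant on the right has the strict sign $(-1)^{n(n-1)/2}$. For a compact self-adjoint operator with a strictly positive kernel, every eigenvalue of maximal modulus is positive. Hence $\la_1\cdots\la_n$ has the sign $(-1)^{n(n-1)/2}$ for each $n$, that is,
\begin{equation}\label{eq:signs}
\la_j=(-1)^{j-1}\si_j.
\end{equation}

\emph{Step 2: the matrix of $K$.} The function $f_j=Gf_j/\la_j$ is smooth on $[0,\infty)$. Differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:f}
f_j'=-Kf_j/\la_j,\qquad|f_j(t)|\le e^{-t^2/2}/\si_j.
\end{equation}
Put
\[
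a_j:=f_j(0),\qquad K_{jl}:=\langle Kf_j,f_l\rangle,\qquad X_{jl}:=\int_0^\infty tf_j(t)f_l(t)\dd t.
\]
Integrating $(f_jf_l)'$ gives $K_{jl}(1/\la_j+1/\la_l)=a_ja_l$. Writing the kernel of $K$ as $t\gamma(t+u)+\gamma(t+u)u$ gives $K_{jl}=(\la_j+\la_l)X_{jl}$. For $l=j$ these two relations yield $a_j^2=4X_{jj}>0$. So we may take $a_j>0$, and $\la_j+\la_l$ never vanishes. With $\tau_{jl}:=\la_{\max(j,l)}/\la_{\min(j,l)}$, we get
\begin{equation}\label{eq:KX}
K_{jl}=\frac{a_ja_l}{1/\la_j+1/\la_l}=\frac{a_ja_l\la_{\max(j,l)}}{1+\tau_{jl}},\qquad
X_{jl}=\frac{a_ja_l\tau_{jl}}{(1+\tau_{jl})^2}.
\end{equation}

By the Cauchy--Schwarz inequality, $|X_{jl}|\le\sqrt{X_{jj}X_{ll}}=a_ja_l/4$. For $l=j+1$, in view of \eqref{eq:signs}, this says that $\alpha:=\si_{j+1}/\si_j$ satisfies $4\alpha\le(1-\alpha)^2$. Thus $\alpha\le\theta:=3-2\sqrt2$, and
\begin{equation}\label{eq:tau}
|\tau_{jl}|\le\theta^{|j-l|},\qquad1+\tau_{jl}\ge1-\theta\quad\text{for all }j,l.
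\end{equation}
Also, \eqref{eq:f} gives $X_{jj}\le T+e^{-T^2}/(2\si_j^2)$ for any $T>0$. Taking $T^2=2\ln(1/\si_j)$ and using \eqref{eq:sigma}, we find
\begin{equation}\label{eq:a-up}
a_j^2\le C\sqrt j.
\end{equation}

\emph{Step 3: two identities.} By \eqref{eq:f}--\eqref{eq:a-up},
\[
\|f_l'\|^2=\sum_j\frac{K_{jl}^2}{\la_l^2}\le Ca_l^2\Big(\sum_{j\le l}a_j^2+\sum_{j>l}a_j^2\theta^{2(j-l)}\Big)\le Cl^2.
\]
For fixed $j$, the numbers $X_{jl}$ decay exponentially in $l$. So the expansion $tf_j(t)=\sum_lX_{jl}f_l(t)$ converges in the Sobolev space $W^{1,2}(0,\infty)$, and hence uniformly. At $t=0$ it gives
\begin{equation}\label{eq:I1}
\sum_lX_{jl}a_l=0,\quad\text{that is,}\quad\sum_l\frac{\tau_{jl}\,a_l^2}{(1+\tau_{jl})^2}=0.
\end{equation}
Next, by integration by parts and Parseval's identity,
\[
1=-2\int_0^\infty tf_j(t)f_j'(t)\dd t=\sum_lX_{jl}a_ja_l\,\frac{2\la_l}{\la_j+\la_l}.
\]
Subtracting $a_j\sum_lX_{jl}a_l=0$, we obtain
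\begin{equation}\label{eq:I2}
\sum_lY_{jl}=1,\quad\text{where}\quad Y_{jl}:=X_{jl}a_ja_l\,\frac{\la_l-\la_j}{\la_l+\la_j}=-Y_{lj}.
\end{equation}

\emph{Step 4: a lower bound on $a_n$.} Let $v_j:=\sum_l\tau_{jl}a_l^2$. Subtracting the second sum in \eqref{eq:I1} leaves only nonnegative terms:
\[
v_j=\sum_l\frac{\tau_{jl}^2(2+\tau_{jl})}{(1+\tau_{jl})^2}\,a_l^2\ge\frac34\,a_j^2.
\]
Fix $j$, and let $\alpha:=\si_{j+1}/\si_j$ and $\beta:=\si_j/\si_{j-1}$. For $j=1$, put $\beta:=0$ and omit the first term in the next formula. Checking the cases $l<j$, $l=j$, and $l>j$ with \eqref{eq:signs}, one finds
\[
\frac\beta{1-\beta^2}\,\tau_{j-1,l}+\frac{1-\alpha^2\beta^2}{(1-\alpha^2)(1-\beta^2)}\,\tau_{jl}+\frac\alpha{1-\alpha^2}\,\tau_{j+1,l}
=\begin{cases}1&\text{if }l=j,\\0&\text{if }l\ne j.\end{cases}
\]
Multiply by $a_l^2$ and sum over $l$. The three coefficients and all the $v$'s are nonnegative, so $a_j^2\ge\alpha v_{j+1}\ge\frac34\alpha a_{j+1}^2$. By \eqref{eq:sigma}, $\alpha\ge c$. Thus
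\begin{equation}\label{eq:harnack}
a_{j+1}^2\le Ca_j^2.
\end{equation}

Now sum \eqref{eq:I2} over $j\le n$. The terms with $l\le n$ cancel, and \eqref{eq:KX}--\eqref{eq:a-up} give
\[
n=\sum_{j\le n<l}Y_{jl}\le C\sum_{j\le n<l}a_j^2a_l^2\theta^{l-j}\le C\sqrt n\sum_{\nu\ge1}a_{n+\nu}^2\theta^\nu.
\]
By \eqref{eq:a-up}, the part of the last sum with $\nu>L$ is at most $C\sqrt n\sum_{\nu>L}\sqrt{1+\nu}\,\theta^\nu$. So, for a sufficiently large absolute constant $L$, we have $\sum_{\nu=1}^La_{n+\nu}^2\ge c\sqrt n$. Together with \eqref{eq:harnack} and \eqref{eq:a-up}, this yields
\begin{equation}\label{eq:a}
a_n^2\asymp\sqrt n.
\end{equation}

\emph{Step 5: the singular values.} Let $K_n:=(K_{jl})_{j,l\le n}$. By \eqref{eq:KX} and the formula for the inverse of a Cauchy matrix,
\[
(K_n^{-1})_{jl}=\frac{4b_jb_l}{a_ja_l(\la_j+\la_l)},\quad\text{where}\quad
b_j:=\prod_{\nu\le n,\ \nu\ne j}\frac{\la_\nu+\la_j}{\la_\nu-\la_j}.
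\]
By \eqref{eq:tau}, $|b_j|\le\prod_{\nu\ge1}\big(\frac{1+\theta^\nu}{1-\theta^\nu}\big)^2<\infty$. So \eqref{eq:sigma}, \eqref{eq:tau}, and \eqref{eq:a} give $|(K_n^{-1})_{jl}|\le C/(\sqrt j\,\eta^j)$ for $j\le l$. Bounding the operator norm by the Hilbert--Schmidt norm and using $j(n-j+1)\ge n$, we get
\[
\|K_n^{-1}\|^2\le C\sum_{j\le n}\frac{n-j+1}{j\eta^{2j}}
\le\frac C{n\eta^{2n}}\sum_{j\le n}(n-j+1)^2\eta^{2(n-j)}\le\frac C{n\eta^{2n}}.
\]
Since $\si_n(K)\ge\si_n(K_n)=1/\|K_n^{-1}\|$, the first inequality of the lemma follows.

For the second, let $M$ be the matrix of $G-K$ in the basis $(f_j)$, and put
\[
M'_{jl}:=\begin{cases}M_{jl}&\text{if }l\le n,\\-a_ja_l\la_l&\text{if }j\le n<l,\\0&\text{if }j,l>n.\end{cases}
\]
The rank of $M'$ is at most $n+1$. By \eqref{eq:sigma} and \eqref{eq:KX}--\eqref{eq:a-up}, the entries of $M-M'$ are $O(\sqrt l\,\eta^l\theta^{l-j})$ for $j\le n<l$. For $j,l>n$ they are $O(\sqrt\nu\,\eta^\nu)$, where $\nu:=\max(j,l)$. The remaining entries vanish. Summing the squares, we obtain
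\[
\si_{n+2}(G-K)^2\le\|M-M'\|^2\le C\sum_{\nu>n}(\nu-n)\,\nu\eta^{2\nu}\le Cn\eta^{2n}.
\]
This gives the second inequality after an adjustment of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
For the lower bound, take $k(t)=t\gamma(t)$, so that $\hat k(z)=1-zr(z)$, and let
\[
\psi(z):=1-\frac z{R_n(z)}\cdot\frac{R(-z)}{R_n(-z)}.
\]
On the closed left half-plane, the second fraction is holomorphic and bounded. The first one is bounded near $\infty$ and has at most $n$ poles, none of them on the imaginary axis. For $z=iy$ with real $y$,
\[
\hat k(z)-\psi(z)=zr(z)\big(|R(z)/R_n(z)|^2-1\big).
\]
Therefore Lemma~\ref{lem:hankel}, (A), Lemma~\ref{lem:zeros}(i), and Theorem~\ref{th:exact} give
\[
c\sqrt n\,\eta^n\le\si_{n+1}(K)\le C(\ka_n^{-2}-1)\le2C\ka_1^{-2}(1-\ka_n).
\]

For the upper bound, it is enough to consider large $n$. Take $k(t)=(1-t)\gamma(t)$. Then $\Gamma_k=G-K$, and $1+\hat k(z)=(1+z)r(z)$ is bounded away from $0$ on $H_+$ by Lemma~\ref{lem:zeros}(i). By (B) and Lemma~\ref{lem:hankel}, there is a rational function $\rho$ of degree at most $n-1$ with $|\hat k-\rho|\le C\sqrt n\,\eta^n$ on $H_+$. The function $\tilde\rho(z):=(1+z)/(1+\rho(z))$ has degree at most $n$, and
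\[
\frac R{\tilde\rho}=\frac{1+\rho}{1+\hat k}=1+O(\sqrt n\,\eta^n)\quad\text{uniformly on }H_+.
\]
Part (III) of Theorem~\ref{th:exact} now gives $\ka_n\ge1-C\sqrt n\,\eta^n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ders}]
Let $U$ be the branch of $\log(R/R_n)$ on $H_+$ that vanishes at infinity. Then $U(z)=O(1/|z|)$ for each fixed $n$, and $U'=R-T_n$. By the Schwarz integral formula,
\[
U(z)=\frac1\pi\int_{\R}\frac{\Re U(iy)}{z-iy}\dd y\quad\text{for }x=\Re z>0.
\]
By Theorem~\ref{th:exact}, there is a real number $\mu$ such that $|\Re U(iy)-\mu|\le\frac12\ln\frac1{\ka_n}$ for all real $y$. Differentiate the formula $k+1$ times. Since $\int_\R(z-iy)^{-k-2}\dd y=0$, we may then subtract $\mu$ from the numerator. Hence
\[
|U^{(k+1)}(z)|\le\frac{(k+1)!}{2\pi}\,\ln\frac1{\ka_n}\int_\R\frac{\dd y}{|z-iy|^{k+2}}.
\]
The last integral is at most $x^{-k}\int_\R|z-iy|^{-2}\dd y=\pi/x^{k+1}$.
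\end{proof}

\end{document}
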